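# The Competitive Hebb Theorem by One Rescaling

Claude

*Autonomous unpublished manuscript*

**Abstract**—*The competitive Hebb rule connects the two neural units whose pointers are closest to an input pattern. Martinetz and Schulten proved that, if the pointers are dense on a manifold M in their sense, the connections produced by the patterns of M form the induced Delaunay triangulation and hence a perfectly topology preserving map. We prove this theorem by multiplying the defining inequalities by one explicit number. The earlier proofs use an intermediate value argument and a statement about all points of a segment, and neither is needed here. The same calculation determines which connections arise under independent random presentation of patterns, provided that the pointers are dense, the pattern distribution has full support on M, and ties between the second and third closest pointers have probability zero.*

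**Keywords**—Hebb rule, Voronoi polyhedron, Induced Delaunay triangulation, Topology preserving map, Weak witness.

## 1. NEAREST NEIGHBORS AND DELAUNAY EDGES

Many learning procedures represent a set of patterns $M\subseteq\mathbb R^D$ by finitely many pointers and must then decide which pointers are neighbors. A geometric criterion, going back to Delaunay (1934), asks whether their Voronoi polyhedra touch. A criterion better suited to learning asks whether they are the two closest pointers of some pattern. The second criterion is used, for example, in the growing neural gas (Fritzke, 1995) and in dynamic cell structures (Bruske & Sommer, 1995). It is justified by the main theorem of Martinetz and Schulten (1994, Theorem 3): if the pointers are dense on $M$, two of them are the closest pair of some pattern of $M$ exactly when their polyhedra touch within $M$.

The original proof follows the segment from a pattern to its second closest pointer. It asserts that this pointer stays among the two closest along the whole segment, and it finds a point equidistant from the two pointers by an intermediate value argument.

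De Silva (2003, 2008) extended this argument from edges to simplices in his *weak witness theorem*. The edge case of his proof also yields the theorem above, and it is the simplest earlier proof known to us. It obtains the equidistant point by continuity, checks the remaining distance inequalities at both ends of the segment, and carries them to the points in between by convexity. Versions for smooth curves and surfaces, under different sampling hypotheses, are due to Attali, Edelsbrunner, and Mileyko (2007) and to Guibas and Oudot (2008).

We take the second closest pointer as the origin. The hypothesis then becomes a list of inequalities, and multiplying this list by one number gives the conclusion. The idea of moving toward the second closest pointer belongs to Martinetz and Schulten, and it is an instance of the familiar device of shrinking a ball toward a point of its boundary. The multiplier is the usual parameter at which a ray meets a bisector, as used in ray casting for Voronoi cells (Polianskii & Pokorny, 2019; Polianskii et al., 2022, eqn 7). Our contribution is the shorter verification that results from combining the two.

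Section 2 fixes the definitions. Section 3 proves the theorem and compares the proof with the earlier ones. Section 4, on which the proof does not depend, treats randomly presented patterns.

## 2. COMPETITIVE HEBB RULE AND TOPOLOGY PRESERVATION

Let $M$ be any subset of $\mathbb R^D$. Let $S=\{\mathbf w_1,\dots,\mathbf w_N\}\subseteq M$ consist of $N\ge2$ distinct pointers, one for each neural unit. The Voronoi polyhedron of unit $i$ is

$$V_i=\{\mathbf x\in\mathbb R^D:\ \|\mathbf x-\mathbf w_i\|\le\|\mathbf x-\mathbf w_k\|\ \text{ for all }k\}. \tag{1}$$

A pattern $\mathbf v$ gives unit $k$ the activity $y_k=R(\|\mathbf v-\mathbf w_k\|)$, where $R$ is positive and strictly decreasing. The link between two distinct units $i,j$ *wins* if $y_iy_j$ is maximal among all pairs of distinct units. Since the activities are positive, this happens exactly when $y_i$ and $y_j$ are the two largest. If we call the closer unit $i$, the link therefore wins exactly when

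$$\|\mathbf v-\mathbf w_i\|\le\|\mathbf v-\mathbf w_j\|\le\|\mathbf v-\mathbf w_k\|\qquad\text{for all }k\ne i. \tag{2}$$

The following definitions are those of Martinetz and Schulten (1994, Sections 3.1 and 3.2). As in their proof, every pair satisfying (2) counts when distances are tied.

**DEFINITION 1.** *The graph $G$ formed by the competitive Hebb rule joins two units iff their link wins for some $\mathbf v\in M$.*

**DEFINITION 2.** *Distinct pointers $\mathbf w_i,\mathbf w_j$ are adjacent on $M$ if $V_i\cap V_j\cap M\neq\emptyset$. The induced Delaunay triangulation $\mathcal D_S^{(M)}$ is the graph joining exactly these pairs. A graph on the units is a perfectly topology preserving map of $M$ if pointers adjacent on $M$ belong to joined units, and joined units have pointers adjacent on $M$.*

**DEFINITION 3.** *The set $S$ is dense on $M$ if, whenever $\mathbf v\in M$ and $i\neq j$ satisfy (2), the filled triangle with corners $\mathbf v,\mathbf w_i,\mathbf w_j$ is contained in $M$.*

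## 3. ONE RESCALING YIELDS THE INDUCED DELAUNAY TRIANGULATION

With these definitions we can prove the theorem directly.

**THEOREM 1** (Martinetz & Schulten, 1994). *If $S$ is dense on $M$, then $G=\mathcal D_S^{(M)}$, and $G$ is a perfectly topology preserving map of $M$.*

*Proof.* Any point of $V_i\cap V_j\cap M$ satisfies (2), so pointers adjacent on $M$ belong to joined units.

Conversely, let $\mathbf v\in M$ satisfy (2). Take $\mathbf w_j$ as the origin, so that

$$\|\mathbf x-\mathbf w_k\|^2-\|\mathbf x-\mathbf w_j\|^2=\|\mathbf w_k\|^2-2\,\mathbf x\cdot\mathbf w_k. \tag{3}$$

Then (2) reads

$$2\,\mathbf v\cdot\mathbf w_i\ge\|\mathbf w_i\|^2>0,\qquad 2\,\mathbf v\cdot\mathbf w_k\le\|\mathbf w_k\|^2\quad(k\ne i). \tag{4}$$

Multiply by $t=\|\mathbf w_i\|^2/(2\,\mathbf v\cdot\mathbf w_i)\in(0,1]$. For $\mathbf u=t\mathbf v$ this gives

$$2\,\mathbf u\cdot\mathbf w_i=\|\mathbf w_i\|^2,\qquad 2\,\mathbf u\cdot\mathbf w_k\le t\|\mathbf w_k\|^2\le\|\mathbf w_k\|^2\quad(k\ne i). \tag{5}$$

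By (3), this says that $\mathbf u\in V_i\cap V_j$. Since $\mathbf u$ lies between $\mathbf w_j$ and $\mathbf v$, density gives $\mathbf u\in M$. Thus joined units have pointers adjacent on $M$, and both assertions follow from Definition 2. ■

### 3.1. Relation to the Earlier Proofs

Both earlier proofs establish two auxiliary facts: the segment from $\mathbf v$ to $\mathbf w_j$ crosses the bisector of $\mathbf w_i$ and $\mathbf w_j$, and no third pointer overtakes $\mathbf w_j$ anywhere on that segment. The first comes from the intermediate value theorem. The second is left without justification in the original proof, and de Silva derives it from the convexity of the regions in which one pointer is at least as close as another.

In the proof above, the first fact is replaced by the definition of $t$ and the second by the inequality $t\le1$. The expansion (3) is no additional cost, since it is also the standard way to see that those regions are convex half-spaces. No lemma, continuity argument, or general position assumption enters.

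The earlier proofs were already short, and they arrive at the same point $\mathbf u$. The simplification lies in the verification. In fact, no other point could be used by a proof that selects its point from $\mathbf v,\mathbf w_i,\mathbf w_j$ alone.

**THEOREM 2.** *Fix $\mathbf w_i\ne\mathbf w_j$ and $\mathbf v$ with $\|\mathbf v-\mathbf w_i\|\le\|\mathbf v-\mathbf w_j\|$. If a point $\mathbf x$ belongs to $V_i\cap V_j$ for every choice of finitely many further pointers in $\mathbb R^D$ satisfying (2), then $\mathbf x$ is the point $\mathbf u$ in (5).*

*Proof.* Keep the origin at $\mathbf w_j$, so that $\mathbf v\cdot\mathbf w_i>0$ by (4). Write $\mathbf x=s\mathbf v+\mathbf z$ with $\mathbf z\cdot\mathbf v=0$. If $\mathbf z\ne\mathbf 0$, then $\mathbf z$ differs from $\mathbf w_i$ and $\mathbf w_j$, and by (4) it is an admissible third pointer. But $2\,\mathbf x\cdot\mathbf z=2\|\mathbf z\|^2>\|\mathbf z\|^2$, so (3) gives $\mathbf x\notin V_j$, a contradiction. Hence $\mathbf x=s\mathbf v$. Since $\mathbf x$ is equidistant from $\mathbf w_i$ and $\mathbf w_j$, (3) forces $s=t$. ■

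## 4. RANDOM PATTERNS FORM THE PROPER EDGES

Definition 1 takes every pattern of $M$ into account. A learning network sees only a random sequence of patterns, and it almost surely misses a link that wins only on a set of probability zero. The calculation of Section 3 also covers this situation, because multiplication by $t$ preserves strict inequalities.

**DEFINITION 4.** *An edge between $i$ and $j$ in $\mathcal D_S^{(M)}$ is proper if some point of $V_i\cap V_j\cap M$ lies in no third Voronoi polyhedron.*

**THEOREM 3.** *Let $S$ be dense on $M$. Draw an infinite sequence of independent patterns from a distribution on $M$ that gives positive probability to every open ball centered in $M$. Let $G_\infty$ consist of the links that win at least once.*

*(i) $G_\infty$ is a subgraph of $\mathcal D_S^{(M)}$ and almost surely contains every proper edge. In particular, if all edges are proper, then $G_\infty=\mathcal D_S^{(M)}$ almost surely.*

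*(ii) If, in addition, ties between the second and third closest pointers have probability zero, then almost surely the edges of $G_\infty$ are exactly the proper edges.*

*Proof.* (i) By Theorem 1, $G_\infty\subseteq G=\mathcal D_S^{(M)}$. If the edge between $i$ and $j$ is proper, some point of $M$ is strictly closer to both $\mathbf w_i$ and $\mathbf w_j$ than to any other pointer. These finitely many strict inequalities hold throughout a ball around that point. The ball has positive probability, so almost surely some pattern falls in it and the link wins. There are only finitely many edges, which proves (i).

(ii) Almost surely no pattern of the sequence has such a tie. Whenever a pattern of the sequence satisfies (2), we then have $2\,\mathbf v\cdot\mathbf w_k<\|\mathbf w_k\|^2$ in (4) for all $k\ne i,j$. Hence $2\,\mathbf u\cdot\mathbf w_k<\|\mathbf w_k\|^2$ in (5). The point $\mathbf u\in V_i\cap V_j\cap M$ therefore lies in no third polyhedron, and the edge is proper. Together with (i), this proves (ii). ■

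The restriction to proper edges cannot be dropped. Let $M$ be a filled square with the uniform distribution, and let $S$ consist of its corners. Since $M$ is convex, $S$ is dense on $M$. The polygons of opposite corners meet only at the center, which belongs to all four polygons. Both diagonals are therefore edges of $G=\mathcal D_S^{(M)}$, but they are not proper, and random presentation almost surely forms neither.

## 5. SUMMARY AND CONCLUSION

We proved the theorem of Martinetz and Schulten under its original hypotheses, using only the definitions. Seen from the second closest pointer, a pattern has an explicit multiple that lies in the Voronoi polyhedra of both winning units, and density places this multiple in $M$. Checking this takes one multiplication of inequalities. For dense pointers and independent random patterns with full support on $M$, the same multiplication shows that the rule almost surely forms exactly the proper edges, provided that ties between the second and third closest pointers have probability zero.
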